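# Boundedness of Database Schemes under Functional Dependencies Is EXPSPACE-Complete

Claude

*Autonomous unpublished manuscript*

## Abstract

Exchange-repairs give a meaning to target queries when a source instance has no solution. For some schema mappings, the resulting XR-certain answers of all conjunctive queries can be rewritten as consistent answers over the source. We determine the complexity of recognizing these CQA-rewritable mappings among the *projection mappings*, in which every source relation is a projection view of a single target relation and the target constraints are functional dependencies. Projection mappings are the database schemes of the weak instance model, and the question is tied to the boundedness problem for that model, which dates from the early 1980s.

The main result is that three properties of projection mappings are EXPSPACE-complete: boundedness, finite axiomatizability of the source instances that have a solution, and CQA-rewritability. We also show that in a bounded projection mapping every certain tuple is obtained by extension joins from at most doubly exponentially many facts, and that two exponentials are unavoidable. For arbitrary LAV mappings with target keys, CQA-rewritability is undecidable.

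## 1 Introduction and Summary of Contributions

A schema mapping specifies how data over a source schema are to be restructured over a target schema [9]. If its target constraints include equality-generating dependencies (egds), a source instance may have no solution. Ten Cate, Halpert, and Kolaitis [4] proposed to repair the source in that case. The *XR-certain answers* of a query are the answers that are certain for every maximal sub-instance that has a solution.

They proved that, for GAV mappings with target egds, the XR-certain answers of any conjunctive query are the consistent answers of a union of conjunctive queries under a finite set of source egds. A system for consistent query answering (CQA) can then compute them. They also exhibited a LAV mapping with one key for which no such rewriting exists. This leaves the problem of recognizing the mappings that admit one.

The problem already arises for very simple LAV mappings. Consider a target relation $T(\mathit{person},\mathit{task},\mathit{dept})$ and the dependencies

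$$\mathrm{Works}(p,t)\to\exists d\;T(p,t,d),\qquad \mathrm{Member}(p,d)\to\exists t\;T(p,t,d).$$

Under the functional dependency (fd) $\mathit{person}\to\mathit{dept}$, a solution exists exactly when the first column of Member is a key, and every certain tuple comes from at most two facts. Now add $\mathit{task}\to\mathit{dept}$. A department then spreads along arbitrarily long paths of persons and tasks, and no finite set of source egds detects all conflicts.

Mappings of this form were studied long before data exchange, under the name of database schemes. Their solutions are the *weak instances* [14]. Maier, Ullman, and Vardi [17] introduced *boundedness*, the property that each certain tuple is produced by a bounded number of chase steps. Several classes of schemes were later shown to be bounded. We know of no published upper or lower bound on the complexity of the general problem.

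### 1.1 Summary of Contributions

For projection mappings, whose target constraints are fds, we prove the following.

- Boundedness, finite axiomatizability, and CQA-rewritability are EXPSPACE-complete (Theorem 3.3).
- In a bounded mapping, extension joins produce every certain tuple from doubly exponentially many facts. Some bounded mappings need doubly exponentially many (Theorem 3.4).

Boundedness is 2EXPTIME-complete for monadic Datalog and related guarded languages [2, 3]. The better upper bound here comes from a property of fds. A long derivation can be cut at places where its state has a description of polynomial size (Lemma 5.1). It follows that derivation trees of exponential depth suffice to expose unboundedness. The lower bound shows that, between two such places, fds can check an entire exponential-space computation.

Section 8 shows that some restriction on the mapping is necessary: CQA-rewritability is undecidable for LAV mappings with target keys.

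## 2 Preliminaries

### 2.1 Schema Mappings and Repairs

All mappings consist of source-to-target tuple-generating dependencies (tgds) and target egds. Dependencies and queries contain no constants. A conjunctive query (CQ) may repeat a free variable.

A source instance is *consistent* if it has a solution. The set $\text{XR-certain}(q,I,\mathcal M)$ is the intersection of the certain answers of $q$ over the maximal consistent sub-instances of $I$ [4]. For a set $\Sigma_s$ of source egds, $\text{subset-CQA}(q_s,I,\Sigma_s)$ is the intersection of the sets $q_s(I')$ over the maximal $I'\subseteq I$ that satisfy $\Sigma_s$.

We use standard properties of the chase [9]. It fails exactly on the inconsistent instances, and otherwise produces a universal solution. A homomorphism from $I$ to $I'$, which need not fix constants, extends along the chase of $I$ into any solution for $I'$. Hence homomorphisms between consistent instances preserve certain answers. Moreover, if the chase of $I$ fails by equating two constants, then every homomorphism from $I$ to a consistent instance identifies them.

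### 2.2 Projection Mappings

A *projection mapping* has one target relation $T$, with attribute set $U$, and a set $\Sigma$ of fds $Y\to A$ with $Y\neq\emptyset$. Each source relation $R$ has a subset of $U$ as its attributes and has the single tgd

$$R(\mathbf x)\to\exists\mathbf y\;T(\mathbf x,\mathbf y),$$

which copies these attributes and fills the others with distinct existential variables. We put $n=|U|$ and $m=|\Sigma|$. The closure of $X\subseteq U$ under $\Sigma$ is $X^+$, and $X$ is *closed* if $X=X^+$.

A *tuple* is a partial function on $U$, and a *row* is a total one. We write $u[X]$ for the restriction of $u$ to $\operatorname{dom}u\cap X$. We write $\operatorname{ag}(u,v)$ for the set of attributes on which $u$ and $v$ are defined and equal. A relation satisfies $\Sigma$ exactly when all its agreement sets are closed. No dependency compares different columns, so we assume that each value belongs to a single column, by tagging it if necessary.

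We regard source facts as tuples and call any finite set $I$ of tuples an *instance*. A *solution* for $I$ is a relation that satisfies $\Sigma$ and contains an extension of each tuple of $I$. We write $I\models u$ if every solution contains an extension of $u$.

### 2.3 Extension Joins

If $K\subseteq\operatorname{ag}(s,t)$ and $s\cup t[K^+]$ is a function, then this tuple is an *extension join* of $s$ and $t$ (cf. [13]). A tuple is *derived* from $I$ if it is obtained from $I$ by zero or more extension joins.

A *complex* is a nonempty set $\Delta$ of tuples that is closed under restrictions and under the following rule:

> if $u,v\in\Delta$, $\operatorname{dom}v=K\cup\{A\}$, $K\subseteq\operatorname{ag}(u,v)$, and $A\in K^+\setminus\operatorname{dom}u$, then $u\cup v\in\Delta$.

Let $\langle I\rangle$ be the least complex containing $I$. It contains all derived tuples, and $I\models u$ for each nonempty $u\in\langle I\rangle$. If $I$ is consistent and nonempty, the restrictions of derived tuples form a complex, so they make up $\langle I\rangle$.

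A family of attribute sets is *stable* if it is nonempty, is closed under subsets, and contains $G\cup\{A\}$ whenever it contains $G$ and $K\cup\{A\}$ with $K\subseteq G$ and $A\in K^+$. For a complex $\Delta$ and a tuple $x$, the following family is stable:

$$\Delta|x=\{K\subseteq\operatorname{dom}x: x[K]\in\Delta\}.$$

**Lemma 2.1 (gluing).** *Let $J_1,J_2$ satisfy $\Sigma$. Suppose that their common values are exactly those of a tuple $z$ that has a closed domain and an extension in each $J_i$. Then $J_1\cup J_2$ satisfies $\Sigma$.*

*Suppose also that $\Delta_i$ is a complex of restrictions of rows of $J_i$, and that $\Delta_1|z=\Delta_2|z$. Then $\Delta_1\cup\Delta_2$ is a complex, and each of its members whose values all occur in $J_i$ belongs to $\Delta_i$.*

*Proof.* For $w_i\in J_i$, the set $\operatorname{ag}(w_1,w_2)=\operatorname{ag}(w_1,z)\cap\operatorname{ag}(w_2,z)$ is closed. Suppose that the rule applies to $u\in\Delta_1$ and $v\in\Delta_2$. Then $v[K]\subseteq z$. Since $J_2$ satisfies $\Sigma$ and $\operatorname{dom}z$ is closed, $v\subseteq z$. So $v\in\Delta_1$, and hence $u\cup v\in\Delta_1$. The other case is symmetric. For the last claim, a tuple whose values occur in both relations is a restriction of $z$. ∎

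## 3 Framework and Related Work

### 3.1 Boundedness and Rewritability

**Definition 3.1.** Let $\mathcal M$ be a schema mapping.

1. A target query is *bounded by $k$* if each of its certain answers on a consistent source instance is a certain answer on a sub-instance with at most $k$ facts. It is *bounded* if this holds for some $k$.
2. $\mathcal M$ is *finitely axiomatizable* if some finite set of source egds is satisfied by exactly the consistent source instances.
3. $\mathcal M$ is *CQA-rewritable* if there is a finite set $\Sigma_s$ of source egds such that every target CQ $q$ has a union $q_s$ of source CQs with $\text{XR-certain}(q,I,\mathcal M)=\text{subset-CQA}(q_s,I,\Sigma_s)$ for all $I$.

A projection mapping is *bounded* (by $k$) if all the queries $\exists\mathbf y\,T(\mathbf x,\mathbf y)$ with pairwise distinct variables are.

The last notion agrees with the classical one: $j$ fd steps involve at most $2j$ facts, and $k$ facts admit at most $kn$ steps.

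**Proposition 3.2.** *Let $\mathcal M$ consist of source-to-target tgds and target egds.*

1. *$\mathcal M$ is finitely axiomatizable if and only if its minimal inconsistent source instances have bounded size.*
2. *If $\mathcal M$ is CQA-rewritable, then every CQ is bounded.*
3. *If $\mathcal M$ is finitely axiomatizable and every CQ is bounded, then $\mathcal M$ is CQA-rewritable.*

*Proof.* (1) A violation of an egd involves boundedly many facts. Conversely, turn each minimal inconsistent instance into the body of an egd that equates the two constants on which its chase fails. This egd holds in all consistent instances.

(2) We adapt the proof of [4, Theorem 4.2]. Let $\mathbf a$ be a certain answer of $q$ on a consistent $I$. Then $\mathbf a\in q_s(I')$ for some $I'\subseteq I$ that satisfies $\Sigma_s$. Hence $\mathbf a\in q_s(I'')$ for some $I''\subseteq I'$ no larger than a disjunct of $q_s$. As $I''$ is consistent and satisfies $\Sigma_s$, the tuple $\mathbf a$ is a certain answer on $I''$.

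(3) Let $\Sigma_s$ be the axiomatization, and let $q$ be bounded by $k$. Let $q_s$ be the union of the canonical queries of the pairs $(I_0,\mathbf a)$ such that $I_0$ is consistent, $|I_0|\le k$, and $\mathbf a$ is certain on $I_0$. Then $q_s$ computes the certain answers on consistent instances, and the two notions of repair coincide. ∎

We can now state the main results.

**Theorem 3.3.** *For projection mappings, each of boundedness, finite axiomatizability, and CQA-rewritability is EXPSPACE-complete.*

**Theorem 3.4.** *In a bounded projection mapping, every certain tuple of a consistent source instance is a restriction of a tuple derived from at most $2^{2^{O(n^2(m+n))}}$ facts. For all sufficiently large $\ell$, there is a bounded projection mapping of size polynomial in $\ell$ whose least bound is at least $2^{2^\ell-1}$.*

### 3.2 Related Work

**The weak instance model.** Maier, Ullman, and Vardi [17] related boundedness to the computability of total projections by relational expressions. Graham and Vardi [11] studied the axiomatizability of the consistent instances. Boundedness was established for independent schemes [1, 19], for $\gamma$-acyclic BCNF schemes [5], and for constant-time-maintainable BCNF schemes [12]. Chan and Hernández [6] gave a method for designing bounded schemes. For the class in [12], total projections are computed by extension joins. Section 4 shows that this is true of every bounded scheme.

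**Datalog and ontologies.** Boundedness is undecidable for Datalog [10]. It is decidable for monadic Datalog [7] and is 2EXPTIME-complete there [3]. First-order rewritability of frontier-guarded ontology-mediated queries has the same complexity [2]. These results do not cover fds, which equate values.

**Borrowed ideas.** We view agreement on an attribute as an equivalence relation, as in [8]. The paths in Lemma 4.4 come from Jónsson's representation of lattices by equivalence relations [15]. Lemma 5.1 charges keys to left-hand sides of fds, as in the theory of minimum covers [16]. Section 7 uses Savitch's halving argument [20], and Section 8 uses the flooding technique of [10].

## 4 From the Chase to Extension Joins

In Sections 4–6 we fix a projection mapping. The chase can make inferences through nulls that no extension join reproduces. We show that a bounded mapping never needs such inferences to produce a certain tuple.

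### 4.1 Attainable Sets

A *trace* of a set $P$ is a set $P\cap X$ with $X$ closed. Let $\mathcal P$ be the least family that contains the attribute sets of the source relations, is closed under traces, and contains $P\cup(P'\cap K^+)$ whenever $P,P'\in\mathcal P$ and $K\subseteq P\cap P'$. An instance is *over $\mathcal P$* if all its domains are in $\mathcal P$. The tuples derived from it then have domains in $\mathcal P$ as well.

A tuple $t$ is a *leaf* for $I$, at $s\in I$, if there is a closed $X$ such that $t[X]\subseteq s$ and the values of $t$ outside $X$ do not occur in $I$. We call these values *new*.

**Lemma 4.1.** *Adding a leaf does not affect consistency. It creates no certain answer of a CQ that avoids the new values.*

*Proof.* Take a solution $J$ for $I$, with a row $w\supseteq s$. After renaming, $J$ avoids the new values. Add a row $w'\supseteq t$ that equals $w$ on $X$ and is otherwise padded with fresh values. For $z\in J$, the set $\operatorname{ag}(w',z)=X\cap\operatorname{ag}(w,z)$ is closed, so we obtain a solution for $I\cup\{t\}$. Sending $w'$ to $w$ is a homomorphism onto $J$ that fixes the answer in question. ∎

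**Lemma 4.2.** *If a CQ is bounded by $k$, then it is bounded by $k$ on consistent instances over $\mathcal P$. A bound on the size of minimal inconsistent source instances also extends to instances over $\mathcal P$.*

*Proof.* We admit the members $Q$ of $\mathcal P$ one at a time. In an instance $I$, replace each tuple $r$ with domain $Q$ as follows.

- If $Q=P\cap X$, extend $r$ to domain $P$ by new values.
- If $Q=P\cup(P'\cap K^+)$, use $r[P]$ and an extension of $r[P'\cap K^+]$ to domain $P'$ by new values.

The replacements are leaves at $r$, and together they entail $r$. So the new instance is consistent exactly when $I$ is, and it retains the certain answers of $I$. Any $k$ of its tuples are members of, or leaves at, at most $k$ tuples of $I$. Apply Lemma 4.1. ∎

### 4.2 Links

A link records that two tuples with given domains can be forced to agree on a given set.

**Definition 4.3.** A triple $(P,X,P')$, with $P,P'\in\mathcal P$ and $X$ closed, is *balanced* if $X\cap P=X\cap P'$. The *links* are the triples generated by these rules.

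- **(L1)** $(P,K^+,P')$ is a link for every $K\subseteq P\cap P'$.
- **(L2)** If $(P,X_1,P'')$ and $(P'',X_2,P')$ are balanced links, then $(P,X_1\cap X_2,P')$ is a link.
- **(L3)** If $(P,X_1,P')$ and $(P,X_2,P')$ are links, then so is $(P,(X_1\cup X_2)^+,P')$.

The reverse of a link is a link, the result of (L2) is balanced, and every link satisfies $X\subseteq P^+$. There are at most $8^n$ triples, so the links can be computed in exponential time.

**Lemma 4.4.** *Let $(P,X,P')$ be a link and let $k\ge1$. Let $s,t$ have domains $P,P'$ and agree on $X\cap P\cap P'$. There is an instance $B\supseteq\{s,t\}$ over $\mathcal P$ with these properties.*

1. *In every solution for $B$, all extensions of $s$ and $t$ agree on $X$.*
2. *Any $k$ tuples of $B$ lie in an instance obtained from $\{s,t\}$ by successively adding leaves.*
3. *Let $J$ satisfy $\Sigma$, contain extensions $w,w'$ of $s,t$ that agree on $X$, and avoid the values of $B$ outside $s,t$. Then $J$ can be enlarged to a solution for $B$.*

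*Proof.* We use induction on the link. For (L1), take $B=\{s,t\}$. For (L3), take the union of the two instances, sharing only the values of $s$ and $t$.

For (L2), form a path $s=p_0,\dots,p_L=t$. It consists of $2k+1$ traversals, alternately forward and backward, of the pattern

$$P\ \overset{X_1}{\text{———}}\ P''\ \overset{X_2}{\text{———}}\ P'.$$

The vertices give the domains of the $p_i$. For each attribute $A$, split the path into maximal runs whose edges all have $A$ in their labels. Because the links are balanced, $A$ belongs to all the domains in a run or to none. In the former case, give the run one value: that of $s$ or $t$ if the run contains that end, and a new value otherwise. A run contains both ends only if $A\in X$, so this is well defined. Finally, add the inductively given instance for each edge, with its own new values.

Property 1 holds because consecutive extensions agree on $X_1$ or $X_2$.

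For property 2, choose a traversal such that none of the $k$ tuples is needed from its middle vertex or from the material added on its two edges. Delete these. A run that crosses the gap has its attribute in $X$, and so covers the whole path. Hence the two remaining halves are built from $s$ and $t$ by adding leaves. The induction hypothesis handles the remaining edges.

For property 3, extend the $p_i$ to rows with one value per run. Use $w$ and $w'$ for the end runs, and fresh values for the other runs that have no value yet. Let $\lambda(i,j)\supseteq X$ be the intersection of the labels between $p_i$ and $p_j$. For $z\in J$ and $0<i<j<L$, the extended rows satisfy

$$\operatorname{ag}(p_i,z)=\big(\lambda(0,i)\cap\operatorname{ag}(w,z)\big)\cup\big(\lambda(i,L)\cap\operatorname{ag}(w',z)\big),$$

$$\operatorname{ag}(p_i,p_j)=\lambda(i,j)\cup\big(\lambda(0,i)\cap\operatorname{ag}(w,w')\cap\lambda(j,L)\big).$$

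There are at least three traversals, so in each formula one of the sets $\lambda$ equals $X$. As $X\subseteq\operatorname{ag}(w,w')$, one term of each union contains the other. Thus both sets are closed. Now apply the induction hypothesis to each edge in turn. ∎

### 4.3 Completeness of Extension Joins

Consider the following condition.

> **(E)** Every link $(P,X,P')$ satisfies $X\cap(P\cup P')\subseteq(X\cap P\cap P')^+$.

**Proposition 4.5.** *Every bounded projection mapping satisfies (E).*

*Proof.* Given a link, take rows $w,w'$ that agree exactly on $X$. Put $s=w[P]$, $t=w'[P']$, and $u=w[P\cup(X\cap P')]$. Apply Lemma 4.4 with $k$ the bound of the mapping. The instance $B$ is consistent and entails $u$. By Lemmas 4.2 and 4.1, $\{s,t\}\models u$.

Let $Z=(X\cap P\cap P')^+$. Pad $w[P\cup Z]$ and $w'[P'\cup Z]$ with fresh values to obtain rows $w_1,w_2$. They agree exactly on $Z$, so they form a solution for $\{s,t\}$. One of them extends $u$.

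If $w_1$ does, then $X\cap P'\subseteq P\cup Z$, and hence $X\cap P'\subseteq Z$. If $w_2$ does, then $P\subseteq\operatorname{ag}(w_1,w_2)=Z$, and hence $X\subseteq P^+\subseteq Z$. By symmetry, $X\cap P\subseteq Z$ too. ∎

**Proposition 4.6.** *Assume (E). If $I$ is a consistent instance over $\mathcal P$ and $I\models u$, then $u\in\langle I\rangle$.*

*Proof.* We may assume $I\ne\emptyset$. Fix a solution, and in it an extension $w_s$ of each maximal member $s$ of $\langle I\rangle$. For $s\neq t$, let $\delta(s,t)$ be the largest $X\subseteq\operatorname{ag}(w_s,w_t)$ such that $(\operatorname{dom}s,X,\operatorname{dom}t)$ is a link. It exists by (L1) and (L3), and it contains $K^+$ for $K=\operatorname{ag}(s,t)$.

By maximality and consistency, $K^+\cap(\operatorname{dom}s\cup\operatorname{dom}t)=K$. By (E), the link is therefore balanced. Put $\delta(s,s)=U$. By (L2), the condition $A\in\delta(s,t)$ is an equivalence relation for each $A$.

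In each equivalence class, either all tuples have the same value in $A$, or none has a value. In the latter case give the class one fresh null. The resulting rows agree exactly on the closed sets $\delta(s,t)$, so they form a solution. A row of this solution can extend $u$ only if the tuple it came from does. ∎

## 5 The Upper Bound

Throughout this section we assume (E).

### 5.1 Stable Families with Few Keys

Fix $C\in\mathcal P$, and call $K\subseteq C$ *spanning* if $K^+=C^+$. A stable family can have exponentially many maximal members. The next lemma bounds the number of spanning ones when the family omits only spanning sets.

**Lemma 5.1.** *Let $\mathcal F$ be a stable family of subsets of $C$ that contains every non-spanning subset and whose maximal members are in $\mathcal P$. Then at most $m+n+1$ maximal members of $\mathcal F$ are spanning.*

*Proof.* Stability has two consequences for distinct maximal members $G,G'$. First, $G\cap G'$ is not spanning. Second, $K^+\cap C\subseteq G$ for every non-spanning $K\subseteq G$.

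Let $\mathcal Z(G)$ consist of the sets $Z$ for which $(G,Z,C)$ is a balanced link. Put $\widehat G=\bigcup\mathcal Z(G)$.

*Claim.* If $G\neq G'$ and $\emptyset\ne Y\subseteq\widehat G\cap\widehat{G'}$, then a single member of $\mathcal Z(G)$ contains $Y$.

For $A\in Y$, choose $Z_A\in\mathcal Z(G)$ and $Z'_A\in\mathcal Z(G')$ containing $A$. Rule (L2), through $C$, gives the balanced link $(G,Z_A\cap Z'_A,G')$. A second use, through $G'$, gives $(G,Z_A\cap Z'_A,C)$. Let $Z$ be the closure of the union of the sets $Z_A\cap Z'_A$. By (L3), both $(G,Z,G')$ and $(G,Z,C)$ are links.

Condition (E) for the first link gives $Z\cap G\subseteq(G\cap G')^+$, so $Z\cap G$ is not spanning. Condition (E) for the second then gives

$$Z\cap C\subseteq(Z\cap G)^+\cap C\subseteq G.$$

Hence $Z\in\mathcal Z(G)$, which proves the claim.

At most $n$ maximal members contain a spanning singleton, since no two contain the same one. Every other spanning maximal member $G$ satisfies $G\subseteq\widehat G$, because $\{A\}^+\in\mathcal Z(G)$ for $A\in G$.

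Suppose that $\widehat G$ is not closed. Then some fd $Y\to A$ has $Y\subseteq\widehat G$ and $A\notin\widehat G$. By the claim, no other $\widehat{G'}$ contains $Y$. So there are at most $m$ such members.

For each remaining member, $\widehat G\supseteq G^+\supseteq C$. If there were two of them, the claim with $Y=C$ would give $G=C$, and $G$ would be the only maximal member. ∎

### 5.2 Derivation Trees

Our trees are deliberately redundant. They record where every trace of a premise is formed, in addition to the premise itself.

**Definition 5.2.** A *derivation tree* is a finite rooted tree in which each node $p$ carries a set $Q_p\in\mathcal P$. An inner node $p$ has two *premises* $P,P'\in\mathcal P$, with $P\cup P'=Q_p$ and $P'\subseteq(P\cap P')^+$. For each trace $D$ of either premise, it has one child $c$, joined to it by an edge labeled $D^+$. We require that

- $Q_c\cap D^+=D$, and
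- if $c$ is an inner node, then neither of its premises contains $D$.

Give each node $p$ a row $w_p$, so that two rows agree on $A$ exactly when $A$ lies in all labels on the path between them. These rows satisfy $\Sigma$. The *conclusion* of $p$ is $w_p[Q_p]$.

A tree of depth at most $d$ is *$d$-stalled* if the conclusion of its root is outside the complex generated by the conclusions of the childless nodes of depth less than $d$.

A value is *visible* if it occurs in some conclusion. The *visible part* of a tuple is its restriction to the visible values. We use three properties.

- **(T1)** The value $w_p[A]$ occurs in a conclusion in the subtree of $p$ if and only if $A\in Q_p$. This follows by induction, since $Q_c\cap D^+=D\subseteq Q_p$.
- **(T2)** A complex that contains $w_p[P]$ and $w_p[P']$ contains the conclusion of $p$.
- **(T3)** The visible part of $w_p$ has its domain in $\mathcal P$, and it is derived from the conclusions of $p$ and its ancestors. Indeed, by (T1), at the root it is the conclusion. At a child for $D$, it is the extension join, on $D$, of the child's conclusion with the visible part of the parent's row.

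**Proposition 5.3.** *Suppose that there is no $d$-stalled tree. Then every tuple derived from a source instance $I$, consistent or not, belongs to $\langle I'\rangle$ for some $I'\subseteq I$ with $|I'|\le2^{(n+1)d}$.*

*Proof.* List the derived tuples so that each is a fact or a join of two earlier ones. We build a tree whose nodes $p$ are labeled by derived tuples $r_p$ with domain $Q_p$. The root carries the given tuple. We stop at facts and at depth $d$.

If $r_p=s\cup t[K^+]$, its premises are $\operatorname{dom}s$ and $\operatorname{dom}t\cap K^+$. For a trace $D$ of a premise, label the child by the earliest derived tuple $r$ with $r[D^+]=r_p[D]$. One of $s,t$ has this property, so $r$ exists.

Suppose that $r=s'\cup t'[K'^+]$. If its first premise contained $D$, then $s'$ would have the same property. If its second premise contained $D$, then $D^+\subseteq K'^+$, and $t'$ would have it. Both contradict the choice of $r$. We thus obtain a derivation tree.

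By (T1), the nodes whose conclusions contain a given value are connected by edges whose sets $D$ contain its attribute. Hence $w_p[A]\mapsto r_p[A]$, for $A\in Q_p$, is a well-defined map on visible values.

Let $I'$ consist of the facts at the childless nodes of depth less than $d$. The map sends the complex generated by their conclusions into $\langle I'\rangle$. Since the tree is not $d$-stalled, the given tuple is in $\langle I'\rangle$. Each node has at most $2^{n+1}$ children, which gives the bound. ∎

### 5.3 From a Stalled Tree to Unboundedness

Put

$$\tau=2^{n(m+n+2)},\qquad b=(n+2)\tau,\qquad d_0=b^{\,n+1}.$$

**Proposition 5.4.** *If there is a $d_0$-stalled tree, then the mapping is not bounded.*

*Proof.* We first fix some terms for a derivation tree. A *state* is a complex generated by tuples $w_p[Q]$ that have $Q\in\mathcal P$ and only visible values. A *cut* is a tuple $w_p[X]$ with $X$ closed. It is *open* for a state if its visible part is not in that state. A node is *late* if its conclusion is not in the state. Every open cut contains a minimal open cut, in the same row.

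**Step 1: minimal open cuts have at most $\tau$ types.** Let $x$ be a minimal open cut for $\Delta$, and let $C$ be the domain of its visible part. Its *type* is $(C,\Delta|x)$.

By (T3), $C\in\mathcal P$. By minimality, $\operatorname{dom}x=C^+$, and $\Delta|x$ contains all non-spanning subsets of $C$. Each maximal member of a state has the form $w_p[Q]$ with $Q\in\mathcal P$, and it meets any cut in a trace of $Q$. So, for every state and cut, the maximal members of $\Delta|x$ are in $\mathcal P$. By Lemma 5.1, a type is determined by a list of $m+n+2$ subsets of $U$.

**Step 2: a state has a second minimal open cut nearby.** A *configuration* consists of a tree of depth at most $d$, a state $\Delta$, and a tuple $y$, such that

- the root is late, and no childless node of depth less than $d$ is late;
- the visible part of $y$ is in $\Delta$, and every open cut extends $y$;
- $d\ge b^{\,n-|y|+1}$.

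The stalled tree gives a configuration with $y$ empty. Fix a configuration with $|y|$ as large as possible. Put $e=b^{\,n-|y|}$, so that $d\ge be$.

*Claim.* Let $\Delta'\supseteq\Delta$ be a state, and let $x$ be a minimal open cut for $\Delta'$ in a row of depth at most $j$. Suppose that $j'=j+n+1+e\le d$. Then $\Delta'$ has another minimal open cut in a row of depth at most $j'$.

Suppose not. Then every open cut in a row of depth at most $j'$ extends $x$. Let $X=\operatorname{dom}x$. We look for a late node $q$, of depth at most $j+n+1$, with $w_q[X]=x$ and $w_q[Q_q\cap X]\in\Delta'$.

By (T3), some node $p$ of depth at most $j$ is late. It is an inner node, so by (T2) it has a premise $P$ with $w_p[P]\notin\Delta'$. The cut $w_p[P^+]$ is open and therefore extends $x$. There are two cases.

- If $w_p[P\cap X]\in\Delta'$, take for $q$ the child for the trace $P$.
- Otherwise, the child for $D=P\cap X$ is late, and $D^+=X$ by minimality of $x$. Each premise of that child meets $X$ in a proper subset of $D$. Repeat the argument there.

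The empty tuple is in $\Delta'$, so the second case occurs at most $n$ times. This yields $q$.

Take the subtree of $q$, truncated at relative depth $e$. Let $\Delta''$ be its state generated by all the admissible generators that belong to $\Delta'$. Its root is late, and its childless nodes of depth less than $e$ are not. By (T1), the visible part of $x$ in this subtree is $w_q[Q_q\cap X]$, which lies in $\Delta''$.

Consider a cut of the subtree that is open for $\Delta''$. Its visible part in the subtree has its domain in $\mathcal P$, and so lies outside $\Delta'$. The cut is therefore open for $\Delta'$ in the whole tree, and it extends $x$.

Finally, $x$ is open for $\Delta$, so it properly extends $y$. Hence $e\ge b^{\,n-|x|+1}$. We have found a configuration with the larger tuple $x$, a contradiction. The claim follows.

**Step 3: a cycle of types.** Let $\Delta_0=\Delta$, and let $x_1$ be a minimal open cut in the row of the root. For $i=1,\dots,\tau$, choose a maximal state $\Delta_i\supseteq\Delta_{i-1}$ with $\Delta_i|x_i=\Delta_{i-1}|x_i$. The cut $x_i$ remains minimal open and keeps its type. The claim gives a minimal open cut $x_{i+1}\neq x_i$ for $\Delta_i$, at depth at most $i(n+1+e)\le be$.

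Call $x_{i+1}$ the *input* of $\Delta_i$, and $x_i$ its *output*. Maximality and Step 1 give the following property.

> $(*)$ Add to $\Delta_i$ any new visible restriction of its input with domain in $\mathcal P$. The generated complex contains a new visible restriction of its output with domain in $\mathcal P$.

Two of the cuts $x_1,\dots,x_{\tau+1}$ have the same type. Repeating the states between them, in reverse order, gives arbitrarily long sequences $\Gamma_1,\dots,\Gamma_L$ of states in which each output has the type of the next input.

**Step 4: pumping.** Given $k$, take $L=k+3$. Place the states $\Gamma_i$ in disjoint copies of the rows of the tree, and identify each output with the next input. By Lemma 2.1, the resulting relation satisfies $\Sigma$. Since the types match, a shared value is visible in all its copies or in none.

Let $I$ consist of the generators of all the $\Gamma_i$, together with the visible part of the first input, which we assign to the first copy. This is a consistent instance over $\mathcal P$. By $(*)$, it entails a restriction $u\notin\Gamma_L$ of the last output.

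Let $I'\subseteq I$ have at most $k$ tuples. Then there is an $i$ with $1<i<L$ such that $I'$ comes entirely from the other copies. The copies to the left of $i$ and those to the right share exactly the common part $z$ of the input and output of copy $i$. Distinct minimal open cuts are incomparable, so $z$ is a cut properly contained in the output. Its visible part $z_0$ is therefore in $\Gamma_i$, and hence in $\Gamma_{i+1}$.

By repeated use of Lemma 2.1, $\Gamma=\Gamma_{i+1}\cup\dots\cup\Gamma_L$ is a complex that omits $u$. Let $\Lambda$ be the complex generated by $z_0$ and the tuples of $I$ from the left copies. In both $\Lambda$ and $\Gamma$, the restrictions of $z$ are exactly those of $z_0$. By Lemma 2.1 again, $\Lambda\cup\Gamma$ is a complex that contains $I'$ and omits $u$.

By Proposition 4.6, $I'\not\models u$. As $k$ was arbitrary, Lemma 4.2 shows that the mapping is not bounded. ∎

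### 5.4 The Algorithm

**Theorem 5.5.** *A projection mapping is bounded if and only if it satisfies (E) and has no $d_0$-stalled tree. This can be decided in exponential space.*

*Proof.* Necessity follows from Propositions 4.5 and 5.4, and sufficiency from Propositions 4.6 and 5.3. Condition (E) can be checked in exponential time.

A tree of depth at most $d_0$ is $d_0$-stalled exactly when its nodes can be given stable families $\mathcal F_p$ such that

- the families at the two ends of an edge contain the same subsets of its label;
- $Q_p\in\mathcal F_p$ at every childless node of depth less than $d_0$;
- $Q_p\notin\mathcal F_p$ at the root.

In one direction, take $\mathcal F_p=\Delta|w_p$ for the generated complex $\Delta$. In the other, the tuples $w_p[K]$ with $K\in\mathcal F_p$ form a complex by Lemma 2.1, and it omits the root's conclusion.

Guess the tree and the families depth first. The stack has at most $d_0+1$ frames of $2^{O(n)}$ bits each, and $d_0=2^{O(n^2(m+n))}$. Savitch's theorem [20] makes the algorithm deterministic. ∎

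Propositions 4.6 and 5.3, with $d=d_0$, now give the first statement of Theorem 3.4.

## 6 CQA-Rewritability

Each of the other two properties is boundedness together with a condition on links.

> **(A)** Any two balanced links $(P,X,P')$ and $(P,Y,P')$ satisfy $(X\cup Y)^+\cap P\cap P'\subseteq((X\cup Y)\cap P)^+$.
>
> **(R)** Every balanced link $(P,X,P')$ satisfies $X=(X\cap P)^+$.

Both can be checked in exponential time, and (R) implies (A).

**Theorem 6.1.** *A projection mapping is finitely axiomatizable if and only if it is bounded and satisfies (A).*

*Proof.* Suppose that minimal inconsistent source instances have at most $k$ facts.

To prove boundedness, let $I$ be consistent and let $s\in I_0\subseteq I$. Write $s^{I_0}$ for the non-null part of the row of $s$ in the chase of $I_0$. Suppose that $s^{I_0}\ne s^I$. Let $h$ rename to fresh values all constants outside $s^{I_0}$. Then $I\cup h(I)$ is inconsistent, since a row extending $s$ would extend both $s^I$ and $h(s^I)$. So $I_1\cup h(I_1)$ is inconsistent for some $I_1$ with $I_0\subseteq I_1\subseteq I$ and $|I_1|\le|I_0|+k$.

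If $s^{I_1}=s^{I_0}$, then two copies of the chase of $I_1$, glued along the row of $s$, would be a solution for $I_1\cup h(I_1)$. Hence $s^{I_1}$ properly extends $s^{I_0}$. Starting from $I_0=\{s\}$, we reach $s^I$ with at most $1+kn$ facts. Every certain tuple is a restriction of some $s^I$, so the mapping is bounded.

Suppose that (A) fails, and put $K=(X\cup Y)\cap P$. Take $s,t$ with domains $P,P'$ that agree exactly on $K^+\cap P\cap P'$. Then $\{s,t\}$ is consistent. The union of the instances of Lemma 4.4 for $X$ and $Y$ is inconsistent, but any $k$ of its tuples are consistent by Lemma 4.1. This contradicts Lemma 4.2.

Conversely, assume boundedness and (A). Say that $s,t$ *clash* if they have different values on an attribute of $\operatorname{ag}(s,t)^+$. Suppose that no two tuples derived from $I$ clash. For maximal derived tuples $s,t$ and $K=\operatorname{ag}(s,t)$, we then have $K^+\cap(\operatorname{dom}s\cup\operatorname{dom}t)=K$.

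Consider the balanced links $(\operatorname{dom}s,X,\operatorname{dom}t)$ with $X\cap\operatorname{dom}s\subseteq K$. They include the link with label $K^+$, and they compose under (L2). By (A) and (E), they are closed under (L3). Taking the largest label as $\delta(s,t)$, we construct a solution as in Proposition 4.6.

So every inconsistent instance has two clashing derived tuples. By Theorem 5.5 and Proposition 5.3, boundedly many facts entail both. These facts are inconsistent. ∎

Call a solution for $I$ *tight* if it has the following form. Its rows are members of $\langle I\rangle$ padded with nulls, and each null occurs in one column only. Any two distinct rows agree only within the closure of the set of attributes on which they share a constant.

**Theorem 6.2.** *For a projection mapping, the following are equivalent.*

1. *It is CQA-rewritable.*
2. *Every CQ is bounded.*
3. *It is bounded and satisfies (R).*
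4. *It is bounded, and every consistent source instance has a tight solution.*

*Proof.* (2)⇒(3). Boundedness is immediate. Given a balanced link, let $s,t,Z,w_1,w_2$ be as in Proposition 4.5, so that $Z=(X\cap P)^+$. Let $q$ have two atoms that share variables exactly on $X$. Its free variables are those on $P$ in the first atom and those on $P'$ in the second.

By Lemmas 4.4, 4.2, and 4.1, the answer given by $s,t$ is certain on $\{s,t\}$. So it has a match in $\{w_1,w_2\}$. If the two atoms go to $w_1$ and $w_2$ respectively, then $X\subseteq Z$. Otherwise $P\subseteq Z$ or $P'\subseteq Z$, and again $X\subseteq Z$.

(3)⇒(4). Under (R), the solution built in Proposition 4.6 is tight.

(4)⇒(2). Let $k$ bound the mapping. A certain answer of a CQ with $j$ atoms has a match in at most $j$ rows of a tight solution, with column tags removed. Some $jk$ facts entail the non-null parts of these rows. In any solution for those facts, choose an extension of each of these parts. By tightness, this defines a homomorphism on the matched rows that fixes the constants.

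Finally, (1) implies (2) by Proposition 3.2. Conversely, (3) gives finite axiomatizability by Theorem 6.1, and together with (2) this gives (1). ∎

This proves the upper bounds in Theorem 3.3.

## 7 The Lower Bound

We construct a mapping that is not bounded if a given exponential-space computation accepts, and is CQA-rewritable otherwise. A signal passes from one *context* to the next through an encoded computation. Any error in the encoding produces the signal from boundedly many facts, so only accepting computations can sustain long chains.

### 7.1 The Construction

Fix a deterministic machine for an EXPSPACE-complete language. Assume that it has a unique accepting configuration, which is its own successor. Given an input, choose a polynomially bounded $\ell$, and put $\lambda=2^\ell-1$, so that configurations are padded strings of $2^\ell$ bits and acceptance means being in the accepting configuration after $2^\lambda$ steps.

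Each bit of a successor string depends on constantly many bits of the previous string. So there are CNF formulas $\Phi_0,\dots,\Phi_\lambda$ about two strings $\alpha,\beta$, each with $2^{2\ell}$ clauses, as follows.

- $\Phi_0$ says that $\beta$ is the successor of $\alpha$.
- $\Phi_\lambda$ says that $\alpha$ is initial and $\beta$ is accepting.
- The other formulas are tautologies.

In polynomial time we construct circuits $\varphi_{1,b}(c,t,a)$ and $\varphi_{2,b}(c,t,a)$. They say that clause $t$ of $\Phi_c$ contains the literal $\alpha[a]=b$, or the literal $\beta[a]=b$, respectively. In this section $b$ ranges over $\{0,1\}$.

**Rules.** We describe the mapping through rules $\mathit{heads}\leftarrow\mathit{body}$. Each predicate $p$ has a set $\operatorname{col}(p)$ of *columns*, which serve as its arguments. The columns are

$$V,\ V',\ H,\ N,\ L,\ F_0,F_1,F_2,\ T_1,\dots,T_{2\ell},$$

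and one column $E_\pi$ for each pair $\pi=(j,k)$ of distinct elements of $\{0,1,2\}$. Put $S_\pi=\{V,H,F_j,F_k,E_\pi\}$. Values of $V$ are the contexts, and values of the $F_k$ name strings.

The predicates $\mathsf{Go}$, on $\{V\}$, and $\mathsf{Done}$, on $\{V'\}$, carry the signal:

1. $\mathsf{Go}\leftarrow$
2. $\mathsf{Go}\leftarrow\mathsf{Done}$

There are *bit variables* $c_{\pi,1},\dots,c_{\pi,\ell}$ on $S_\pi$, $t_i$ on $\{V,T_i\}$, and $a_1,\dots,a_\ell$ on $\{V,L\}$. Each variable $\xi$ has the following predicates on its columns:

3. $\mathsf{set}_{\xi,b},\ \mathsf{mark}_{\xi,b},\ \mathsf{skip}_{\xi,b}\leftarrow$
4. $\mathsf{mark}_{\xi,b}\leftarrow\mathsf{Go}$
5. $\mathsf{bit}_{\xi,b},\ \mathsf{Go}\leftarrow\mathsf{set}_{\xi,b},\ \mathsf{mark}_{\xi,1-b}$

For a circuit $\psi$ over bit variables, push negations to the inputs and represent literals by the $\mathsf{bit}$ predicates. Give each gate a predicate on the union of the columns of the circuit's variables. Use one rule for a conjunction and two for a disjunction. We write $[\psi]$ for the output predicate.

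The next rules implement a memory. The predicates $H,A_{i,b},\mathsf{addr}_{i,b}$ are on $\{V,N\}$, so $H$ is both a column and a predicate. The predicate $\mathsf{copy}_i$ is on $\{V,N,L\}$. The predicates $M_k,\mathsf{read}_{k,b}$ are on $\{V,N,F_k\}$, and $\mathsf{ask}_{k,b}$ is on $\{V,H,F_k,L\}$.

6. $H\leftarrow\mathsf{Go}$
7. $\mathsf{addr}_{i,b},\ A_{i,b}\leftarrow$
8. $\mathsf{copy}_i\leftarrow\mathsf{addr}_{i,b},\ \mathsf{bit}_{a_i,b}$
9. $\mathsf{read}_{k,1},\ M_k\leftarrow$
10. $M_k\leftarrow\mathsf{Go}$
11. $\mathsf{read}_{k,0},\ \mathsf{Go}\leftarrow M_k$
12. $\mathsf{ask}_{k,b}\leftarrow H,\ \mathsf{copy}_1,\dots,\mathsf{copy}_\ell,\ \mathsf{read}_{k,b}$

The last rules check the computation. Let $\pi=(j,k)$, and let $r$ be the third index. The predicates $\mathsf{all}_{\pi,i}$ and $\mathsf{half}_{\pi,i+1,b}$ are on $S_\pi\cup\{T_1,\dots,T_i\}$. The predicates $\mathsf{ok}_{\pi,0},\dots,\mathsf{ok}_{\pi,\ell}$ are on $S_\pi$. The counters $c_\pi$ are read as integers.

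13. $\mathsf{all}_{\pi,2\ell}\leftarrow[\varphi_{1,b}(c_\pi,t,a)],\ \mathsf{ask}_{j,b}$, and $\mathsf{all}_{\pi,2\ell}\leftarrow[\varphi_{2,b}(c_\pi,t,a)],\ \mathsf{ask}_{k,b}$
14. $\mathsf{half}_{\pi,i,b}\leftarrow\mathsf{all}_{\pi,i},\ \mathsf{bit}_{t_i,b}$, and $\mathsf{all}_{\pi,i-1}\leftarrow\mathsf{half}_{\pi,i,0},\ \mathsf{half}_{\pi,i,1}$
15. $\mathsf{ok}_{\pi,0}\leftarrow\mathsf{all}_{\pi,0},\ [c_\pi=0]$
16. $\mathsf{ok}_{\pi,0}\leftarrow\mathsf{all}_{\pi,0},\ \mathsf{ok}_{(j,r),\ell},\ \mathsf{ok}_{(r,k),\ell},\ [c_{(j,r)}+1=c_\pi],\ [c_{(r,k)}+1=c_\pi]$
17. $\mathsf{skip}_{\xi,b}\leftarrow\mathsf{ok}_{\pi,i-1}$, and $\mathsf{ok}_{\pi,i}\leftarrow\mathsf{bit}_{\xi,b},\ \mathsf{skip}_{\xi,1-b}$, where $\xi=c_{\pi,i}$
18. $\mathsf{Done}\leftarrow\mathsf{ok}_{(0,1),\ell},\ [c_{(0,1)}=\lambda]$

**The mapping.** The attributes are the columns, the predicates, and one identifier $I_\rho$ for each rule $\rho$. Let $\operatorname{col}(\rho)$ be the union of the column sets of the predicates in $\rho$, except that we omit $H$ in rule 12. Thus no $\operatorname{col}(\rho)$ contains both $N$ and $H$.

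Each rule has two source relations: $C_\rho$ on $\{I_\rho\}\cup\operatorname{col}(\rho)$, and $D_\rho$ on $\{I_\rho\}\cup\mathit{body}\cup\mathit{heads}$. The fds are

$$\operatorname{col}(p)\to p,\qquad \{I_\rho\}\cup\mathit{body}\to\operatorname{col}(\rho),$$

$$VH\to A_{i,b},\qquad VA_{i,b}\to A_{i,1-b},\qquad VF_kA_{1,0}\cdots A_{\ell,0}\to M_k.$$

A memory address is represented by which of the two equivalent attributes $A_{i,0},A_{i,1}$ a tuple has, for each $i$.

### 7.2 What the Joins Derive

Fix a consistent source instance $I$, and extend its facts by extension joins until none grows.

Every left-hand side contains $V$, $V'$, or an identifier, and no identifier occurs on a right-hand side. Two $D_\rho$-facts that agree on the identifier and the body are equal, by consistency. So a $D_\rho$-fact neither gives nor gains a value until a $C_\rho$-fact with the same identifier has acquired its body values. It then acquires $\operatorname{col}(\rho)$.

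We call such a pair an *application* of $\rho$. A fact of rule $\rho$ is *placed* if it has values on $\operatorname{col}(\rho)$. Between placed facts, the fds with identifiers contribute nothing.

**Lemma 7.1.** *$I$ has a tight solution.*

*Proof.* Fill the missing values of each placed fact with nulls named by terms, in the following order.

1. If it has $N$, use the term $H(V,N)$ for $H$.
2. If it now has $H$, use the term $A_{i,b}(V,A_{i,1-b})$ when $A_{i,1-b}$ is a constant. Otherwise use the term $A'_{i,b}(V,H)$.
3. If it has $H$ and $F_k$, use the term $M_k(V,F_k,A_{1,0},\dots,A_{\ell,0})$.
4. For any other predicate $p$ whose columns now have values, use the term $p(\operatorname{col}(p))$.

Here the arguments stand for the fact's values. All remaining cells receive distinct nulls.

Let two facts share constants exactly on $K$. By induction on terms, their rows agree only within $K^+$. If the rows agree on the left-hand side of an fd, its right-hand attribute is therefore the same constant in both, or is a null in both. In the latter case, the definitions above give both rows the same term. For an fd with an identifier that case does not arise, since two distinct facts that agree on its left-hand side are both placed. ∎

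In particular, the certain tuples are the restrictions of the extended facts. An *atom* $p(x)$, with $x$ a tuple on $\operatorname{col}(p)$, *holds* if some extended fact extends $x$ and has a value for $p$. Two placed facts are in the same *group* if they share constants on $V,N$ or on $V,H$. We need three observations.

**(P1)** If a sub-instance contains an application of $I$ whose body atoms hold there, then its head atoms hold there. An atom of a predicate other than $A_{i,b}$ and $M_k$ holds only if it is the head of an application whose body held earlier.

The first part holds because the value of an atom is the same in every sub-instance in which it holds. For the second, a join between placed facts passes such a value only between facts that agree on $\operatorname{col}(p)$.

**(P2)** A placed fact has a value for $A_{i,b}$ only in two cases. Its group may contain an application of rule 7 for $(i,b)$. Or its group may contain one for $(i,1-b)$, whose values of $V$ and $A_{i,1-b}$ occur in a group with applications for both bits.

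Indeed, a join on $K$ between placed facts can pass $A_{i,b}$ only if $V\in K$ and either $H\in K^+$ or $A_{i,1-b}\in K$. Both kinds of join preserve the stated property.

**(P3)** A placed fact has a value for $M_k$ only if it agrees on $V,F_k$ with an application of rule 9 or 10, and this application either is in its group or shares with it a constant in $A_{i,0}$ or $A_{i,1}$ for every $i$.

Indeed, the value originates in such an application. It passes only between facts whose rows in Lemma 7.1 agree on $V$, $F_k$, and all $A_{i,0}$.

We also use a consequence of (P1).

**(P4)** If $\mathsf{Go}(v)$ holds, then some sub-instance satisfies the body of an application with head $\mathsf{Go}(v)$ but does not satisfy $\mathsf{Go}(v)$.

To see this, take a minimal sub-instance in which $\mathsf{Go}(v)$ holds. Delete the $D_\rho$-fact of the first application that produces it.

### 7.3 Rejection Implies Boundedness

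Call a set of facts *small* if its size is bounded in terms of the mapping alone. Give a bit variable, at a tuple of its columns, the value 1 if $\mathsf{bit}_{\xi,1}$ holds there, and 0 otherwise. It is *ambiguous* there if both $\mathsf{bit}$ atoms hold. If $[\psi]$ holds and none of its variables is ambiguous, then these values satisfy $\psi$.

**Lemma 7.2.** *Let $I_v\subseteq I$ make $\mathsf{Go}(v)$ hold, or let $I_v=\emptyset$ if $\mathsf{Go}(v)$ fails in $I$. Every atom of context $v$ that holds in $I$ holds in $I_v$ together with a small set. The same is true of every value of $A_{i,b}$ or $M_k$ acquired by a fact of that context.*

*Proof.* Given $\mathsf{Go}(v)$, at most two applications of rule 6 establish that two placed facts are in one group. So (P2) and (P3) give the claim for $A_{i,b}$ and $M_k$, once the fact concerned is placed. Apart from $\mathsf{Go}$, every cycle among the rules passes through a predicate $\mathsf{ok}_{\pi,\ell}$. By (P1), it suffices to treat the atoms $\mathsf{ok}_{\pi,\ell}(x)$.

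Follow rule 17 downward from such an atom. Stop as soon as the required $\mathsf{skip}$ atom is the head of an application of rule 3. If we stop, a small set suffices. We do stop if some counter bit of $x$ is ambiguous, since rule 3 then supplies both of its $\mathsf{skip}$ atoms.

Otherwise we reach rule 15 or 16, and the counter of $x$ is unambiguous. Each $\mathsf{ok}$ atom in the body of rule 16 has an ambiguous counter or a smaller one. Induction on the counter, which has only $2^\ell$ values, finishes the proof. ∎

**Lemma 7.3.** *Suppose that the body of an application of rule 18 holds in context $v$. Then the machine accepts, or $\mathsf{Go}(v)$ holds in a small sub-instance.*

*Proof.* There are two kinds of conflict.

First, suppose that $\mathsf{bit}_{\xi,b}$ holds at a tuple of context $v$ at which rule 3 is applied for $(\xi,1-b)$. Then two applications of rule 3 and one of rule 5 give $\mathsf{Go}(v)$. Assume from now on that this does not happen. In particular, no variable of context $v$ is ambiguous.

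Second, suppose that $\mathsf{ask}_{k,0}(v,h,f,l)$ and $\mathsf{ask}_{k,1}(v,h,f,l')$ hold, where $l$ and $l'$ carry the same address $a$. Let $\nu,\nu'$ be the values of $N$ in their applications of rule 12. By rule 8, both $\nu$ and $\nu'$ have an application of rule 7 for every $(i,a_i)$. Both have $H=h$ in $I$, so by $VH\to A_{i,b}$ these applications carry equal constants.

Keep only these applications, that of rule 9 at $(v,\nu',f)$, and that of rule 11 at $(v,\nu,f)$. The last two come to agree on $V$, $F_k$, and all $A_{i,a_i}$. The closure of this set contains $M_k$. So rule 11 gives $\mathsf{Go}(v)$ from a small set.

Now suppose that neither conflict occurs. For each $k,h,f$, the $\mathsf{ask}$ atoms then describe part of a string, which we complete arbitrarily. We claim that if $\mathsf{ok}_{\pi,\ell}$ holds with counter $c$ and strings $\alpha,\beta$, then $\Phi_c(\alpha,\beta)$ is true and $\beta$ is reached from $\alpha$ in $2^c$ steps.

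Since the first conflict is absent, rule 17 leads all the way down to $\mathsf{ok}_{\pi,0}$. Hence $\mathsf{all}_{\pi,0}$ holds. By rules 14 and 13, every clause of $\Phi_c$ has a true literal. The assertion about steps follows by induction on $c$, from $\Phi_0$ and rule 16. For $c=\lambda$, the claim says that the machine accepts. ∎

Suppose that the machine rejects, and let $\mathsf{Go}(v)$ hold. Take the application given by (P4). If it is not an application of rule 2, apply Lemma 7.2 to the sub-instance in (P4), with $I_v=\emptyset$. This gives a small set for $\mathsf{Go}(v)$.

For rule 2, it suffices to find a small set for each $\mathsf{Done}$ atom that holds. Such an atom comes from rule 18 in some context $v_0$. Lemma 7.3 gives a small set for $\mathsf{Go}(v_0)$, and Lemma 7.2 then gives one for the atom.

By Lemma 7.2, every value acquired by a fact now follows from a small set. So the mapping is bounded. By Lemma 7.1 and Theorem 6.2, it is CQA-rewritable, and by Theorem 6.1 it is finitely axiomatizable.

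### 7.4 Proof of Theorems 3.3 and 3.4

Suppose that the machine accepts. Halve the computation recursively, obtaining a binary tree of depth $\lambda$. Encode this tree in a context $v$ as follows.

- Use a fresh name for each string and fresh values for the columns $E_\pi,T_i,L,N$.
- For each clause at each node, choose a true literal.
- For each variable with intended value $b$, include rules 3 and 5 for $b$, and rule 4 for $1-b$.
- Include the applications of the circuit rules and of rules 6–18 that these choices require.

Each application gets a fresh identifier. All predicate attributes, including $H$, have the value 0. The instance is consistent, since the fds with a predicate on the right hold trivially and the identifiers are distinct.

Given $\mathsf{Go}(v)$, this instance produces a $\mathsf{Done}$ atom. It cannot do so without $\mathsf{Go}(v)$, because rule 12 needs $H$.

Nor can it produce $\mathsf{Go}(v)$ by itself. In a sub-instance where $\mathsf{Go}(v)$ fails, the required $\mathsf{mark}$ atoms of rule 5 fail. Also, each value of $N$ forms its own group, with at most one application of rule 7 for each $i$. By (P2) and (P3), the body of rule 11 would then need an application of rule 9 for the same string and address. There is none, since the chosen literals are true. Now apply (P4).

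Chain arbitrarily many such contexts by applications of rule 2, and start the first by rule 1. The last $\mathsf{Done}$ atom holds, and it needs every one of the connecting applications. So the mapping is not bounded. By Section 6, it is neither finitely axiomatizable nor CQA-rewritable. As EXPSPACE is closed under complement, Theorem 3.3 follows.

For the second statement of Theorem 3.4, use a machine that accepts at once, and omit rule 2. By (P4) and Lemma 7.2, the mapping is bounded. In the encoding above with one context, $\mathsf{Done}$ needs the application of rule 15 at each of the $2^\lambda$ bottom nodes of the tree. ∎

## 8 From Projection Mappings to LAV Mappings

**Theorem 8.1.** *It is undecidable whether a mapping specified by LAV tgds and target keys is CQA-rewritable.*

*Proof.* Given pairs $(\alpha_i,\beta_i)$ of nonempty binary words, it is undecidable whether some infinite sequence of indices satisfies $\alpha_{i_1}\alpha_{i_2}\cdots=\beta_{i_1}\beta_{i_2}\cdots$ [18].

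Every relation below has an additional first column, which belongs to its key and carries the same universal variable throughout a tgd. Its values split an instance into independent parts, and we suppress it. The target relations, with their keys before the semicolon, are

$$\mathrm{Bits}(;b_0,b_1),\quad \mathrm{Next}(p;p'),\quad \mathrm{Pos}(x;p,r),\quad \mathrm{Letter}(p;b),$$

$$\mathrm{Flag}(x;u,v),\quad \mathrm{Pass}(x,x',u;u'),\quad \mathrm{Flood}(x,b;u).$$

One tgd is $\mathrm{Start}(x,p)\to\exists u\,(\mathrm{Pos}(x,p,p)\wedge\mathrm{Flag}(x,u,u))$. For each $i$, with $k=|\alpha_i|$ and $l=|\beta_i|$, there is a tgd with body $\mathrm{Step}_i(x,x',p_0,\dots,p_k,r_0,\dots,r_l)$. Its existential variables are $b_0,b_1,u,v,u',v'$, and its head consists of

- $\mathrm{Bits}(b_0,b_1)$, $\mathrm{Pos}(x,p_0,r_0)$, and $\mathrm{Pos}(x',p_k,r_l)$;
- $\mathrm{Next}(p_{j-1},p_j)$ and $\mathrm{Letter}(p_{j-1},b_{\alpha_i[j]})$ for $1\le j\le k$, and likewise for the $r_j$ and $\beta_i$;
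- $\mathrm{Flag}(x,u,v)$, $\mathrm{Flag}(x',u',v')$, $\mathrm{Pass}(x,x',u,u')$, and $\mathrm{Pass}(x,x',v,v')$;
- $\mathrm{Flood}(x',b_0,u')$ and $\mathrm{Flood}(x',b_1,v')$.

Only the keys of Next and Pos can equate constants, and a violation involves at most two source facts. So the mapping is finitely axiomatizable.

The chase first merges the nulls into one pair $b_0,b_1$ and one pair $u_x,v_x$ for each $x$. It equates $b_0$ and $b_1$ exactly when some position has both letters. It equates $u_x$ and $v_x$ exactly when $x$ is reachable by steps from a start, or when a step enters $x$ and $b_0=b_1$. It makes no other identifications.

If there is an infinite solution, its prefixes give arbitrarily long paths without a letter conflict. The answer to $\exists u\,\mathrm{Flag}(x,u,u)$ at the end of such a path needs the whole path. By Proposition 3.2, the mapping is not CQA-rewritable.

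Otherwise, König's lemma gives an $N$ such that the two words of every sequence of $N$ indices differ at a common position. By the keys of Pos and Next, a start and any $N$ consecutive steps from it then force $b_0=b_1$. Hence every equality between nulls follows from boundedly many facts, and every CQ is bounded. By Proposition 3.2, the mapping is CQA-rewritable. ∎

## 9 Concluding Remarks

For projection mappings, we determined the complexity of deciding whether exchange-repairs reduce to ordinary repairs of the source. The same analysis gives the complexity of boundedness of database schemes under fds, and shows that the worst-case bound is doubly exponential.

Our upper bounds concern properties of the whole mapping. They do not determine the complexity of deciding whether one given query is bounded. The lower bound uses source relations of unbounded arity and fds that are not embedded in any source relation. We do not know the complexity when either feature is excluded.
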